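# On the optimal convergence constant of right transforming iterations for PDE constrained optimization problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Right transforming iterations solve a KKT system by means of $k$ steps of a stationary solver for the underlying PDE. Linsenmann bounded their spectral radius, for large $k$, by an unspecified multiple of $(r+\varepsilon)^k$, where $r$ is the rate of the inner solver. We give an explicit bound in terms of the error reduction $q$ of the $k$ inner steps, measured in any inner product norm.

For every regular symmetric KKT matrix with a regular PDE block, convex or not, we determine the best constant. The worst spectral radius over all inner solvers with error reduction $q$ is $\Gamma q+\mathcal O(q^2)$, where $\Gamma$ is given by three one-dimensional minimizations of extreme eigenvalues. For convex problems without a state–control cross term, with a symmetric positive definite PDE matrix and a symmetric inner solver, we derive bounds that hold for every $k\ge1$. For Poisson control they are independent of the mesh.

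KEY WORDS: right transforming iterations; iterative KKT solver; inexact constraint preconditioning; optimal constants; structured perturbations

## 1. INTRODUCTION

Optimality conditions for PDE constrained problems, or their Newton linearizations, lead to systems

$$Kx=\begin{pmatrix}Q&S^T&B_1^T\\ S&0&B_2^T\\ B_1&B_2&C\end{pmatrix}\begin{pmatrix}y\\ \lambda\\ u\end{pmatrix}=b \tag{1}$$

with real blocks. Here $y,\lambda\in\mathbb R^n$ are the state and the multiplier, $u\in\mathbb R^m$ is the control, and $S$ is the discretized differential operator.

Right transforming (RT) iterations, which originate with Wittum [15], replace every solve with $S$ or $S^T$ by $k$ steps of an inner solver. Let $L_{RT}(k)$ be the resulting iteration matrix, and let the inner iteration matrix $\mathfrak S$ have spectral radius $r<1$. For regular $K$ and $S$, Linsenmann [9, Theorem 3.4] proved

$$\varrho(L_{RT}(k))\le C_0\,\frac{(r+\varepsilon)^k}{1-r-\varepsilon}\qquad(0<\varepsilon<1-r,\ k\text{ sufficiently large}). \tag{2}$$

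Neither $C_0$ nor the admissible range of $k$ is explicit. Thus (2) does not tell how many inner steps are needed, or how this number depends on the mesh and the regularization.

Let $q=\|\mathfrak S^k\|$ in some inner product norm. For symmetric $K$ we prove

$$\varrho(L_{RT}(k))\le\frac{\Gamma q}{1-(1+\Gamma)q}\qquad\text{whenever }(1+\Gamma)q<1,$$

with a computable number $\Gamma$ that depends only on $K$ and the norm. For each individual symmetric $K$, no smaller number can take its place. For nonsymmetric $K$ the inequality holds with another explicit constant, for which we do not claim optimality.

The closest earlier estimates concern inexact constraint preconditioners. Bergamaschi, Gondzio, Venturin and Zilli [2] bound eigenvalues by the error in the constraint block, after scaling with a positive definite approximation of the Hessian; see also Sesana and Simoncini [13]. Ito, Kunisch, Schulz and Gherman [7] give sufficient conditions for the convergence of approximate nullspace iterations. Potschka, Mommer, Schlöder and Bock [10] prove mesh independence for a Newton–Picard preconditioner. Quirynen, Gros and Diehl [12] recover the rate of the forward solver with a different scheme, which also iterates on the sensitivities. Bonazzoli, Haddar and Vu [3] obtain sufficient step size conditions for one-shot methods with $k$ inner steps. To our knowledge, the best constant for a given KKT matrix has not been determined before.

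Our proof borrows from the theory of structured singular values. Diagonal scaling, and the extraction of an extremal perturbation from an optimal scaling, are due to Doyle [4]. Related devices for real perturbations appear in [6, 11]. In our problem the two perturbation blocks are real and transposed to each other, and all complex eigenvalues count. The usual scaling bound is then not exact in general (Remark 4.4), and Proposition 3.1 supplies the exact value.

Section 2 recalls the scheme and reduces it to a structured eigenvalue problem. Section 3 contains the main theorem, Section 4 treats convex problems, and Section 5 gives examples.

## 2. RIGHT TRANSFORMING ITERATIONS

### 2.1. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. We work under the hypotheses of [9].

**Assumption 2.1.** *The matrices $K$ and $S$ are regular.* ◇

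**Assumption 2.2.** *The subsolver for $Sz=f$ is $z\mapsto z+N(f-Sz)$ with a real matrix $N$, and $\mathfrak S:=I-NS$ satisfies $r:=\varrho(\mathfrak S)<1$. The subsolver for $S^Tz=f$ uses $N^T$. Both perform $k$ steps from the initial guess zero.* ◇

The first subsolver applies the regular matrix

$$S(k)^{-1}:=\sum_{j=0}^{k-1}(I-NS)^jN=(I-\mathfrak S^k)S^{-1}.$$

Since $(I-NS)^jN=N(I-SN)^j$, the second applies $S(k)^{-T}$. Every real $\mathfrak S$ with $\varrho(\mathfrak S)<1$ comes from a subsolver, namely the one with $N=(I-\mathfrak S)S^{-1}$. We put

$$A:=\begin{pmatrix}Q&S^T\\S&0\end{pmatrix},\qquad A(k):=\begin{pmatrix}Q&S(k)^T\\S(k)&0\end{pmatrix},\qquad B:=(B_1\ \ B_2).$$

Fix a symmetric positive definite $X\in\mathbb R^{n\times n}$, which defines the norm $\|y\|_X=\|X^{1/2}y\|$ on the state space, and let

$$E_k:=X^{1/2}\mathfrak S^kX^{-1/2},\qquad F_k:=(I-E_k)^{-1}E_k,\qquad q_k:=\|E_k\|=\|\mathfrak S^k\|_X .$$

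With $[K^{-1}]_{11}$ denoting the leading $2n\times2n$ block of $K^{-1}$, we define

$$T:=\operatorname{diag}(X^{1/2},X^{-1/2}S^T),\qquad \Pi:=T\,[K^{-1}]_{11}T^T,\qquad \Delta(E):=\begin{pmatrix}0&E^T\\E&0\end{pmatrix}.$$

The matrix $\Pi$ does not involve the subsolver, and it is symmetric if $K$ is. Its $n\times n$ blocks are denoted by $\Pi_{ij}$.

### 2.2. Iterative scheme

The RT scheme of [9, (6)] is

$$x^{(i+1)}=x^{(i)}+K_R(k)M_1(k)^{-1}\big(b-Kx^{(i)}\big), \tag{3}$$

where

$$K_R(k)=\begin{pmatrix}I&-A(k)^{-1}B^T\\0&I\end{pmatrix},\qquad M_1(k)=\begin{pmatrix}A(k)&0\\B&C-BA(k)^{-1}B^T\end{pmatrix}.$$

Multiplying out shows that $K(k):=M_1(k)K_R(k)^{-1}$ is the matrix $K$ with $A$ replaced by $A(k)$. Hence $L_{RT}(k)=I-K(k)^{-1}K$. If $K(k)$ is singular, the scheme is undefined and we set $\varrho(L_{RT}(k)):=\infty$.

**Proposition 2.3.** *Let Assumptions 2.1 and 2.2 hold, and put $Z(k):=\Pi\Delta(F_k)$. Then*

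$$\varrho(L_{RT}(k))=\max\Big\{\frac{|\theta|}{|1+\theta|}:\ \theta\text{ is an eigenvalue of }Z(k)\Big\}. \tag{4}$$

*If $K(k)$ is regular and $\Pi(k)$ is formed like $\Pi$, but from $K(k)$ and $S(k)$, then also*

$$\varrho(L_{RT}(k))=\varrho\big(\Pi(k)\Delta(E_k)\big). \tag{5}$$

*Proof.* From $S(k)-S=S(I-\mathfrak S^k)^{-1}\mathfrak S^k=S(k)\mathfrak S^k$ we get

$$A(k)-A=T^T\Delta(F_k)T=T(k)^T\Delta(E_k)T(k),$$

where $T(k)$ is $T$ with $S$ replaced by $S(k)$. Thus $K^{-1}K(k)$ is block lower triangular with diagonal blocks $T^{-1}(I+Z(k))T$ and $I_m$, which gives (4). Likewise, $L_{RT}(k)=K(k)^{-1}(K(k)-K)$ is block lower triangular with diagonal blocks $T(k)^{-1}\Pi(k)\Delta(E_k)T(k)$ and $0$. □

## 3. CONVERGENCE RESULT FOR RIGHT TRANSFORMATIONS

For $t>0$ let $\Lambda_t:=\operatorname{diag}(t^{1/2}I,t^{-1/2}I)$ and

$$\Pi_t:=\Lambda_t\Pi\Lambda_t=\begin{pmatrix}t\,\Pi_{11}&\Pi_{12}\\ \Pi_{21}&t^{-1}\Pi_{22}\end{pmatrix},\qquad \overline\Gamma:=\inf_{t>0}\|\Pi_t\| .$$

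Since $\Lambda_t\Delta(E)\Lambda_t=\Delta(E)$, the matrices $\Pi_t\Delta(E)$ and $\Pi\Delta(E)$ are similar. Therefore

$$\varrho(\Pi\Delta(E))\le\overline\Gamma\,\|E\|. \tag{6}$$

For symmetric $\Pi$ we put $\ell_\pm(t):=\max\{0,\lambda_{\max}(\pm\Pi_t)\}$ and

$$\Gamma=\Gamma(\Pi):=\max\Big\{\inf_{t>0}\ell_+(t),\ \ \inf_{t>0}\ell_-(t),\ \ \inf_{t>0}\sqrt{\ell_+(t)\,\ell_-(t)}\Big\}\ \le\ \overline\Gamma. \tag{7}$$

**Proposition 3.1.** *For every symmetric $\Pi\in\mathbb R^{2n\times2n}$,*

$$\max\big\{\varrho(\Pi\Delta(E)):\ E\in\mathbb R^{n\times n},\ \|E\|\le1\big\}=\Gamma(\Pi).$$

*If one of the infima in (7) equals $\Gamma$ and is attained, then $E$ can be chosen orthogonal.*

*Proof.* We prove the upper bound in steps (i)–(ii) and the lower bound in steps (iii)–(v).

**(i) Nonreal eigenvalues.** This step is the classical argument for a product of two Hermitian matrices, cf. [14]. Let $\|E\|\le1$ and $\Pi_t\Delta(E)x=\theta x$ with $x\ne0$ and $\theta\notin\mathbb R$. Put $w:=\Delta(E)x$. In the identity

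$$w^*\Pi_tw=\theta\,x^*\Delta(E)x$$

both quadratic forms are real, so both vanish. Since $(\ell_+(t)I-\Pi_t)(\ell_-(t)I+\Pi_t)\succeq0$, it follows that

$$|\theta|^2\|x\|^2=\|\Pi_tw\|^2\le\ell_+(t)\ell_-(t)\|w\|^2\le\ell_+(t)\ell_-(t)\|x\|^2 .$$

The eigenvalues do not depend on $t$, so $|\theta|\le\Gamma$.

**(ii) Real eigenvalues.** Let $\Pi\Delta(E)x=\theta x$ with real $\theta$ and real $x=(y,p)\neq0$. The vector $w=(w_1,w_2):=(E^Tp,Ey)$ satisfies

$$\Pi w=\theta x,\qquad y^Tw_1=p^Tw_2,\qquad \|w_1\|\le\|p\|,\qquad\|w_2\|\le\|y\|.$$

Given $\mu>\Gamma$, choose $s,t>0$ with $\ell_+(s)\le\mu$ and $\ell_-(t)\le\mu$. Then

$$P_1:=\mu\Lambda_s^{-2}-\Pi\succeq0,\qquad P_2:=\mu\Lambda_t^{-2}+\Pi\succeq0,$$

and $P_1+P_2=\mu(s+t)\operatorname{diag}((st)^{-1}I,I)$. The parallel sum $P_1(P_1+P_2)^{-1}P_2$ is positive semidefinite [1]; after a congruence with $P_1+P_2=I$ it equals $P_1-P_1^2$. Evaluating it at $w$ and multiplying by $\mu(s+t)$ gives

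$$0\le(\mu w_1-s\theta y)^T(\mu w_1+t\theta y)+(\mu sw_2-\theta p)^T(\mu tw_2+\theta p).$$

The mixed terms $\mu\theta(t-s)y^Tw_1$ and $\mu\theta(s-t)p^Tw_2$ cancel. The remaining terms are at most $(\mu^2-\theta^2)(\|p\|^2+st\|y\|^2)$. Hence $|\theta|\le\mu$, and so $|\theta|\le\Gamma$.

**(iii) Balanced eigenvectors.** For $\Gamma=0$ nothing more is needed. Suppose that one of the three functions in (7) attains a minimum equal to $\Gamma>0$. Replacing $\Pi$ by a suitable $\Pi_t$, we may assume that this happens at $t=1$. Write $\ell_\pm=\ell_\pm(1)$ and $\Sigma:=\operatorname{diag}(I,-I)$. Whenever $\ell_\pm>0$, the set

$$I_\pm:=\{x^T\Sigma x:\ x\in\mathbb R^{2n},\ \|x\|=1,\ \Pi x=\pm\ell_\pm x\}$$

is a compact interval, being the numerical range of a compression of $\Sigma$.

We use first order perturbation theory for symmetric matrices [8, Chapter II]: the largest eigenvalue of $P+sP'+\mathcal O(s^2)$ is $\lambda_{\max}(P)+\max_x s\,x^TP'x+o(s)$, where $x$ runs over the unit eigenvectors for $\lambda_{\max}(P)$. Since $\Pi_{e^s}=\Pi+\frac s2(\Sigma\Pi+\Pi\Sigma)+\mathcal O(s^2)$, we obtain

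$$\ln\ell_\pm(e^s)=\ln\ell_\pm+\max_{\xi\in I_\pm}s\xi+o(s)\qquad(s\to0).$$

Consider both signs of $s$. Minimality of $\ell_\pm$ at $t=1$ implies $0\in I_\pm$, and minimality of $\ell_+\ell_-$ implies $0\in I_++I_-$.

**(iv) Extremal orthogonal matrices.** If $0\in I_\pm$, there is an eigenvector $x=(y,p)$ of $\Pi$ for $\pm\ell_\pm$ with $\|y\|=\|p\|$. Choose an orthogonal $U$ with $Uy=p$. Then $\Delta(U)x=x$, so $\varrho(\Pi\Delta(U))\ge\ell_\pm$.

If $0\in I_++I_-$, choose unit eigenvectors $x_\pm$ with $x_+^T\Sigma x_++x_-^T\Sigma x_-=0$, and write

$$\Xi:=(x_+\ \ x_-)=\begin{pmatrix}Y_1\\Y_2\end{pmatrix},\qquad Y_1,Y_2\in\mathbb R^{n\times2}.$$

The columns of $\Xi$ are orthonormal. Hence $Y_1^TY_1+Y_2^TY_2=I_2$, and by the choice of $x_\pm$ both summands have trace one. In a common orthonormal eigenbasis they are $\operatorname{diag}(a,1-a)$ and $\operatorname{diag}(1-a,a)$ for some $a$.

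Let $J$ be the reflection of $\mathbb R^2$ that exchanges the two basis vectors. Then $Y_1$ and $Y_2J$ have the same Gram matrix, so $UY_1=Y_2J$ for an orthogonal $U\in\mathbb R^{n\times n}$. Because $J^2=I$, also $U^TY_2=Y_1J$. This means $\Delta(U)\Xi=\Xi J$, and therefore

$$\Pi\Delta(U)\,\Xi=\Xi\,\operatorname{diag}(\ell_+,-\ell_-)\,J .$$

The $2\times2$ matrix $\operatorname{diag}(\ell_+,-\ell_-)J$ has determinant $\ell_+\ell_-$. Thus $\varrho(\Pi\Delta(U))\ge\sqrt{\ell_+\ell_-}$.

**(v) Infima that are not attained.** For $\epsilon\ge0$ define $\Pi^\epsilon$, with blocks of order $n+2$, by

$$\Pi^\epsilon_{ii}:=\Pi_{ii}\oplus\operatorname{diag}(\epsilon,-\epsilon),\qquad \Pi^\epsilon_{ij}:=\Pi_{ij}\oplus0\quad(i\ne j).$$

Its functions are $\ell^\epsilon_\pm(t)=\max\{\ell_\pm(t),\epsilon t,\epsilon/t\}$. For $\epsilon>0$ all three infima are attained, and $\Gamma(\Pi^\epsilon)\ge\Gamma(\Pi)$. Steps (iii)–(iv) give orthogonal matrices $U_\epsilon$ with $\varrho(\Pi^\epsilon\Delta(U_\epsilon))\ge\Gamma(\Pi)$.

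Let $U$ be a limit point of the $U_\epsilon$ as $\epsilon\to0$, and let $E$ be its leading $n\times n$ block. Then $\|E\|\le1$ and $\varrho(\Pi\Delta(E))=\varrho(\Pi^0\Delta(U))\ge\Gamma(\Pi)$. □

The next proposition will show that self-adjoint subsolvers come within an absolute factor of the worst case. We first record an identity. For $V,W\in\mathbb R^{n\times j}$ and $G\in\mathbb R^{j\times j}$, cyclic permutation of the factors gives

$$\varrho\big(\Pi\Delta(VGW^T)\big)=\varrho\big(\Pi_{V,W}\Delta(G)\big),\qquad \Pi_{V,W}:=\operatorname{diag}(W,V)^T\,\Pi\,\operatorname{diag}(W,V). \tag{8}$$

For symmetric $\Pi$, vectors $v,w$ and $G=1$, the eigenvalues on the right are

$$w^T\Pi_{12}v\pm\sqrt{(w^T\Pi_{11}w)(v^T\Pi_{22}v)}. \tag{9}$$

**Proposition 3.2.** *For symmetric $\Pi$ there is an orthogonal projector $P$ of rank one or two with $\varrho(\Pi\Delta(P))\ge\overline\Gamma/9$.*

*Proof.* Let $\Gamma_0$ be the maximum of $\varrho(\Pi\Delta(P))$ over these projectors. Split $\Pi_{12}=\Pi_s+\Pi_a$ into its symmetric and skew-symmetric parts. Taking the half sum and the half difference in (9) with $w=v$, we find

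$$\|\Pi_s\|\le\Gamma_0,\qquad |v^T\Pi_{11}v|\,|v^T\Pi_{22}v|\le\Gamma_0^2\quad\text{for }\|v\|=1 .$$

We claim that $\|\Pi_{11}\|\|\Pi_{22}\|\le9\Gamma_0^2$. This is clear if $n=1$ or if one of the two blocks vanishes. Otherwise, take a great circle through two unit vectors at which the respective forms have maximal modulus. On this circle each form, divided by its extreme value, reads $a+(1-a)\cos(2\varphi-\varphi_0)$ with $0\le a\le1$.

If this expression has modulus below $1/3$, the cosine lies in a subinterval of $[-1,1]$ of length at most one: it is negative if $a\ge1/3$, and the length is at most $2/(3(1-a))<1$ if $a<1/3$. This happens on an open set that occupies at most half of the circle. Two such open sets cannot cover the circle, and the claim follows.

If $\Pi_a\ne0$, let $V$ be an orthonormal basis of a plane on which $\Pi_a$ acts as $\|\Pi_a\|$ times a rotation. Then $(\Pi_t)_{V,V}\Delta(I_2)$ is $\|\Pi_a\|$ times an orthogonal matrix, plus a term of norm at most

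$$\|\Pi_s\|+\max\{t\|\Pi_{11}\|,\ \|\Pi_{22}\|/t\}.$$

The infimum of this bound over $t$ is at most $4\Gamma_0$. By (8), $\Gamma_0\ge\|\Pi_a\|-4\Gamma_0$. Altogether,

$$\overline\Gamma\le\|\Pi_s\|+\|\Pi_a\|+\sqrt{\|\Pi_{11}\|\|\Pi_{22}\|}\le9\Gamma_0 .\qquad\square$$

We can now state the main theorem.

**Theorem 3.3. Optimal convergence estimate for the RT iteration scheme**

*Let Assumptions 2.1 and 2.2 hold. Put $\gamma:=\Gamma$ if $K$ is symmetric, and $\gamma:=\overline\Gamma$ otherwise.*

*(a) If $(1+\gamma)q_k<1$, the scheme (3) is well defined and*

$$\varrho(L_{RT}(k))\le\frac{\gamma\,q_k}{1-(1+\gamma)q_k}. \tag{10}$$

*In particular, it converges whenever $(1+2\gamma)q_k<1$.*

*(b) Let $K$ be symmetric. For every odd $k$ and every $0<q<1$, the supremum over all subsolvers with $q_k\le q$ satisfies*

$$\sup\varrho(L_{RT}(k))\ge\frac{\Gamma q}{\sqrt{(1+q)^2+\Gamma^2q^2}}. \tag{11}$$

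*Hence this supremum equals $\Gamma q+\mathcal O(q^2)$ as $q\to0$, and $\Gamma$ is the smallest possible constant in (10).*

*(c) Let $K$ be symmetric and $0<r<1$. There is a subsolver with $q_k=r^k$ for all $k$, whose iteration matrix is self-adjoint and positive semidefinite in the $X$-inner product, such that*

$$\lim_{k\to\infty}r^{-k}\varrho(L_{RT}(k))\ge\Gamma/9 .$$

*If one of the infima in (7) equals $\Gamma$ and is attained, there is also a subsolver, not necessarily self-adjoint, with $q_k=r^k$ for all $k$ and*

$$\limsup_{k\to\infty}r^{-k}\varrho(L_{RT}(k))=\Gamma .$$

*Proof.* We proceed in three steps.

**(i) Upper bound.** We have $\|F_k\|\le q_k/(1-q_k)$. By Proposition 3.1, or by (6) in the nonsymmetric case, every eigenvalue of $Z(k)$ has modulus at most $\delta:=\gamma q_k/(1-q_k)<1$. Now (4) gives $\varrho(L_{RT}(k))\le\delta/(1-\delta)$, which is (10).

**(ii) Lower bound.** Let $E_*$ be a maximizer in Proposition 3.1 and put $F:=\pm\frac q{1+q}E_*$. Choose the sign so that $\Pi\Delta(F)$ has an eigenvalue $\theta$ with

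$$|\theta|=\frac{\Gamma q}{1+q},\qquad\operatorname{Re}\theta\le0 .$$

Then $|\theta|/|1+\theta|\ge|\theta|/\sqrt{1+|\theta|^2}$, which is the right hand side of (11). The matrix $E:=F(I+F)^{-1}$ satisfies $\|E\|\le q$ and $(I-E)^{-1}E=F$.

If $E$ is regular, it has a real $k$-th root, because $k$ is odd: take the real root at negative eigenvalues and the principal root elsewhere. The subsolver with $\mathfrak S:=X^{-1/2}E^{1/k}X^{1/2}$ satisfies Assumption 2.2 and has $E_k=E$, so (11) follows from (4).

If $E$ is singular, approximate it by regular matrices of norm at most $q$. The right hand side of (4) depends continuously on $E_k$, with values in $[0,\infty]$, so (11) persists.

**(iii) Fixed subsolvers.** For a fixed subsolver with $r>0$ we have $q_k\to0$ and $F_k=E_k+\mathcal O(q_k^2)$. The spectral radius is uniformly continuous on bounded sets, so (4) yields

$$\varrho(L_{RT}(k))=\varrho(\Pi\Delta(E_k))+o(q_k). \tag{12}$$

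For the first assertion in (c), take $E_1=rP$ with $P$ from Proposition 3.2. Then $E_k=r^kP$. For the second, take $E_1=rU$ with an orthogonal maximizer $U$ from Proposition 3.1. The powers of $U$ form a relatively compact group, so $U^k\to U$ along a subsequence. Thus (12) shows that the upper limit is at least $\Gamma$, and (10) shows that it is at most $\Gamma$. □

**Corollary 3.4.** *Let Assumptions 2.1 and 2.2 hold with $r>0$. Let $\nu$ be the largest size of a Jordan block of $\mathfrak S$ for an eigenvalue of modulus $r$. Then*

$$\varrho(L_{RT}(k))=\mathcal O(k^{\nu-1}r^k).$$

*Proof.* Insert $q_k=\mathcal O(k^{\nu-1}r^k)$ into (10). □

This implies (2), and Section 5.1 shows that the order cannot be lowered in general.

**Remark 3.5.** Let $K$ be symmetric. By (10), the condition $q_k\le1/(1+3\Gamma)$ guarantees $\varrho(L_{RT}(k))\le1/2$. If $\|\mathfrak S\|_X=r$, it therefore suffices to take

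$$k\ge\frac{\ln(1+3\Gamma)}{\ln(1/r)}.$$

Conversely, by (11), no condition $q_k\le q$ with $(\sqrt3\,\Gamma-1)q>1$ guarantees this rate for all subsolvers. ◇

## 4. CONVEX PROBLEMS

For a common class of control problems the smallness condition on $q_k$ can be removed.

**Assumption 4.1.** *We have $B_1=0$, the matrix $Q$ is symmetric positive semidefinite, and $C$ is symmetric positive definite.* ◇

Put $R:=B_2^TC^{-1}B_2$. Elimination of the control gives

$$\Pi^{-1}=\begin{pmatrix}\hat Q&I\\I&-\hat R\end{pmatrix},\qquad \hat Q:=X^{-1/2}QX^{-1/2},\qquad \hat R:=X^{1/2}S^{-1}RS^{-T}X^{1/2}. \tag{13}$$

The block matrix in (13) has determinant $\pm\det(I+\hat R\hat Q)\ne0$. So $K$ is regular whenever $S$ is, and the same argument shows that every $K(k)$ is regular. We use the functions

$$\phi(s):=\frac s2+\sqrt{1+\frac{s^2}4},\qquad \psi(c):=\frac12\Big(\sqrt c+\frac1{\sqrt c}\Big).$$

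**Proposition 4.2.** *Let $\Pi^{-1}$ have the block form (13) with $\hat Q,\hat R\succeq0$.*

*(a) If $\|\hat Q\|\|\hat R\|\le g^2$ with $g\ge0$, then $\Gamma\le\phi(g)$.*

*(b) If $\hat R\preceq\beta\hat Q$ with $\beta>0$, and $\sqrt\beta\,\|\hat Q\|\le\eta$, then $\Gamma\le\sqrt{1+\eta/2}$.*

*(c) If $\beta_0\hat Q\preceq\hat R\preceq\beta\hat Q$ with $0<\beta_0\le\beta$, and $\kappa:=\beta/\beta_0$, then $\Gamma\le\frac12(\kappa^{1/4}+\kappa^{-1/4})$.*

*Proof.* The matrix $\Pi_t^{-1}$ has the form (13), with $P_1:=\hat Q/t$ and $P_2:=t\hat R$ in place of $\hat Q$ and $\hat R$. Let $\xi>0$ be one of its eigenvalues. Eliminating the second component of the eigenvector shows that $\xi$ is an eigenvalue of

$$P_1+(\xi I+P_2)^{-1}. \tag{14}$$

Hence $\xi\ge1/(\xi+\|P_2\|)$, that is, $1/\xi\le\phi(\|P_2\|)$. If $P_2\preceq cP_1$, the matrix (14) is bounded below by

$$c^{-1}(\xi I+P_2)+(\xi I+P_2)^{-1}-c^{-1}\xi I\ \succeq\ \big(2c^{-1/2}-c^{-1}\xi\big)I,$$

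which gives $1/\xi\le\psi(c)$. Thus

$$\ell_+(t)\le\phi(\|P_2\|),\qquad\text{and}\qquad \ell_+(t)\le\psi(c)\ \text{ if }P_2\preceq cP_1 .$$

The substitution $(y,p)\mapsto(p,-y)$ gives the same bounds for $\ell_-(t)$ with $P_1$ and $P_2$ exchanged. In particular, $\inf\ell_\pm\le1$, and only the third term in (7) remains to be estimated.

For (a), choose $t$ with $\|P_1\|=\|P_2\|$. If $\hat Q$ or $\hat R$ vanishes, let $t$ tend to $0$ or $\infty$ instead.

For (b), choose $t^2\beta=1+\eta$. Then $P_2\preceq(1+\eta)P_1$ and $\|P_1\|\le\eta/\sqrt{1+\eta}$, so

$$\ell_+(t)\ell_-(t)\le\psi(1+\eta)\,\phi\Big(\frac{\eta}{\sqrt{1+\eta}}\Big)=\frac{2+\eta}{2\sqrt{1+\eta}}\,\sqrt{1+\eta}=1+\frac\eta2 .$$

For (c), choose $t^4=1/(\beta\beta_0)$. Then $P_2\preceq\sqrt\kappa P_1$ and $P_1\preceq\sqrt\kappa P_2$, so $\ell_\pm(t)\le\psi(\sqrt\kappa)$. □

**Theorem 4.3. Estimates for every number of inner steps**

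*Let Assumptions 2.2 and 4.1 hold, let $S$ be symmetric positive definite, and let $N$ be symmetric. Put*

$$\omega_Q:=\lambda_{\max}(S^{-1}Q),\qquad\omega_R:=\lambda_{\max}(S^{-1}R),\qquad\tau_k:=\lambda_{\max}(I-\mathfrak S^k)\le1+r^k .$$

*Then, for every $k\ge1$,*

$$\varrho(L_{RT}(k))\le r^k\cdot\begin{cases}\phi\big(\tau_k\sqrt{\omega_Q\omega_R}\big)&\text{always},\\[3pt] \sqrt{1+\tfrac12\tau_k\,\omega_Q\sqrt\beta}&\text{if }R\preceq\beta Q,\ \beta>0,\\[3pt] \tfrac12\big(\kappa^{1/4}+\kappa^{-1/4}\big)&\text{if }\beta_0Q\preceq R\preceq\kappa\beta_0Q,\ \beta_0>0,\ \kappa\ge1.\end{cases}$$

*Proof.* The matrix $S^{1/2}\mathfrak SS^{-1/2}$ is symmetric with norm $r$. Hence $S(k)$ is symmetric positive definite, and $S(k)^{-1}\preceq\tau_kS^{-1}$.

Choose $X:=S(k)$. Then $E_k=X^{-1/2}(S(k)-S)X^{-1/2}$ is symmetric, so $\|E_k\|=r^k$. By (5) and Proposition 3.1,

$$\varrho(L_{RT}(k))\le\Gamma(\Pi(k))\,r^k .$$

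The matrix $\Pi(k)^{-1}$ has the form (13) with $\hat Q=X^{-1/2}QX^{-1/2}$ and $\hat R=X^{-1/2}RX^{-1/2}$. These blocks inherit the order relations between $Q$ and $R$, and they satisfy $\|\hat Q\|\le\tau_k\omega_Q$ and $\|\hat R\|\le\tau_k\omega_R$. Proposition 4.2 completes the proof. □

**Remark 4.4.** Suppose that $Q$ is positive definite in Assumption 4.1, and take $X=Q$. Then $\hat Q=I$, and (14) gives $\ell_+(t)\le t$. Also $\ell_-(t)\le\phi(1/t)$, and $t\phi(1/t)\to1$ as $t\to0$. Hence $\Gamma\le1$. Applied to $\Pi(k)$, this yields

$$\varrho(L_{RT}(k))\le\|\mathfrak S^k\|_Q$$

for every subsolver and every $k$, which recovers an estimate of the type in [2].

The classical scaling bound (6) cannot give this. For $\hat Q=I_2$ and $\hat R=\operatorname{diag}(0,c)$ one has $\ell_-(t)=\phi(1/t)$, while $\ell_+(t)\to t$ as $c\to\infty$. Hence $\overline\Gamma\to\sqrt2$, whereas $\Gamma\le1$. ◇

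Finally, in the convex case no subsolver gives a better order than $r^k$.

**Proposition 4.5.** *Under Assumptions 2.1, 2.2 and 4.1 with $r>0$,*

$$\liminf_{k\to\infty}r^{-k}\varrho(L_{RT}(k))>0 .$$

*Proof.* Separate the eigenvalues of $E_1$ of modulus $r$ from the others. This gives real matrices $V,W\in\mathbb R^{n\times j}$ with $W^TV=I$, and $G\in\mathbb R^{j\times j}$ with $|\det G|=r^j$, such that $E_k=VG^kW^T+\mathcal O(r_1^k)$ for some $r_1<r$. Hence

$$r^{-k}Z(k)-\Pi\Delta\big(V(G/r)^kW^T\big)$$

decays geometrically, while both terms grow at most polynomially. By Elsner's theorem [5], the spectral radii of two $d\times d$ matrices $M,M'$ differ by at most $(\|M\|+\|M'\|)^{1-1/d}\|M-M'\|^{1/d}$. Together with (8) and $|\det\Delta((G/r)^k)|=1$, this gives

$$\liminf_{k\to\infty}r^{-k}\varrho(Z(k))\ge|\det\Pi_{V,W}|^{1/(2j)} .$$

In view of (4), it remains to show that $\Pi_{V,W}$ is regular.

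Let $(v_1,v_2)$ lie in its kernel and put $(y,p):=\Pi(Wv_1,Vv_2)$. Then

$$W^Ty=0,\qquad V^Tp=0,\qquad \hat Qy+p=Wv_1,\qquad y-\hat Rp=Vv_2 .$$

Multiply the last two equations by $y^T$ and $p^T$, respectively, and subtract. This gives $y^T\hat Qy+p^T\hat Rp=0$, so $\hat Qy=\hat Rp=0$. Thus $p=Wv_1$ and $y=Vv_2$, whence $v_1=V^Tp=0$ and $v_2=W^Ty=0$. □

## 5. EXAMPLES

### 5.1. A defective subsolver

Let $S=Q=B_2=C=X=I_\nu$ with $\nu\ge2$ and $B_1=0$, so that $\Pi=\frac12\begin{pmatrix}I&I\\I&-I\end{pmatrix}$. Let $\mathfrak S$ be the upper Jordan block of size $\nu$ with eigenvalue $r\in(0,1)$.

Divided by $\binom k{\nu-1}r^{k-\nu+1}$, the matrix $\mathfrak S^k$ tends to $e_1e_\nu^T$. For this limit the eigenvalues (9) are $\pm\mathrm i/2$, and (12) gives

$$\varrho(L_{RT}(k))\sim\tfrac12\tbinom k{\nu-1}\,r^{k-\nu+1}.$$

So the rate $\mathcal O(r^k)$ estimated in [9, Corollary 3.6] holds when the dominant eigenvalues of $\mathfrak S$ are semisimple, by Corollary 3.4, but can fail otherwise.

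### 5.2. Equality in Proposition 4.2

Let $\hat Q=\operatorname{diag}(a_1,a_2)$, $\hat R=\operatorname{diag}(c_1,c_2)$ and $E=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. With $\zeta=-z^2$,

$$\det\big(\Pi^{-1}-z\Delta(E)\big)=(1-\zeta)^2-\zeta(a_1c_2+a_2c_1)+a_1c_1+a_2c_2+a_1a_2c_1c_2 .$$

A positive root $\zeta$ implies $\Gamma\ge\zeta^{-1/2}$. Substitution verifies the following roots.

| Case | $(a_1,a_2)$ | $(c_1,c_2)$ | $s$ | root $\zeta$ |
|---|---|---|---|---|
| (a) | $(g,0)$ | $(0,g)$ | – | $\phi(g)^{-2}$ |
| (b), $\beta=1$ | $(\eta,s)$ | $(0,s)$ | $\eta/(2+\eta)$ | $(1+\eta/2)^{-1}$ |
| (c) | $(s\kappa^{1/4},s\kappa^{-1/4})$ | $(s\kappa^{-1/4},s\kappa^{1/4})$ | $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ | $1-s^2=\psi(\sqrt\kappa)^{-2}$ |

Thus all three bounds in Proposition 4.2 are attained. Now apply Theorem 3.3(c) to these examples with $S=X=I$. It shows that, as $k\to\infty$, the constants in Theorem 4.3 are optimal up to a factor of at most $9$ within the class of symmetric subsolvers.

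### 5.3. Poisson control with partial observation

Let $\Omega$ be a bounded domain with first Dirichlet eigenvalue $\lambda_1$, and let $\Omega_o,\Omega_c\subset\Omega$ be measurable. We minimize

$$\tfrac12\|y-y_d\|^2_{L^2(\Omega_o)}+\tfrac\alpha2\|u\|^2_{L^2(\Omega_c)}\quad\text{subject to}\quad-\nabla^2y=u,\quad y\in H^1_0(\Omega),$$

where $\alpha>0$ and $u$ is extended by zero. Take any conforming finite element discretization. Take a symmetric convergent subsolver whose iteration matrix has nonnegative eigenvalues, such as a symmetric Galerkin V-cycle. Then $\tau_k\le1$.

The quadratic form of $Q$ is $\|y\|^2_{L^2(\Omega_o)}$. That of $R$ is $\alpha^{-1}$ times the squared norm of the $L^2(\Omega_c)$-projection onto the control space. Hence $\omega_Q\le1/\lambda_1$ and $\omega_R\le1/(\alpha\lambda_1)$. With $\eta:=1/(\lambda_1\sqrt\alpha)$, Theorem 4.3 gives, on every mesh and for every $k\ge1$,

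$$\varrho(L_{RT}(k))\le\begin{cases}(1+\eta)\,r^k&\text{for arbitrary }\Omega_o,\Omega_c,\\[2pt] \sqrt{1+\eta/2}\;r^k&\text{if }\Omega_c\subset\Omega_o,\\[2pt] r^k&\text{if }\Omega_c=\Omega_o\text{ and the control space contains the restricted states.}\end{cases}$$

The constants are of order $\alpha^{-1/2}$, $\alpha^{-1/4}$ and $1$. The robustness in the last case, where $R=Q/\alpha$, is familiar from other preconditioners [16]. The first two bounds survive the addition of a positive semidefinite barrier term to $C$, since this decreases $R$.

For instance, let $\Omega_o=\Omega$ be the unit square and $\alpha=10^{-6}$, so that $\eta<50.7$. A single inner step with $r\le0.1$ then gives $\varrho(L_{RT}(1))<0.52$, for every control region and every mesh.

**Comments & Discussion:**

- The constant $\Gamma$ describes the worst case over subsolvers in the chosen norm. A particular subsolver may do better.
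- The bounds (10) and (11) agree to first order in $q$. We do not determine the exact worst case for finite $q$.
- As in [9, Theorem 3.4], the approximate Schur complement system in (3) is assumed to be solved exactly.
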